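# A Characterization of Randomized Linkage-Based Clustering without Consistency

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Someone who must pick a clustering algorithm usually knows more about how its output should behave than about how that output should be computed. Property-based characterizations connect the two: they name a few input-output properties and determine which algorithms have them. Following Kleinberg [8], Bosagh Zadeh and Ben-David [4] obtained such a result for single linkage, and Ackerman, Ben-David and Loker [1, 2] did so for the whole linkage-based family.

The main theorem of [1] says that, among outer-consistent functions, hierarchy and locality single out the linkage-based ones. The full version [2] adds *extended richness*, the ability to keep given data sets apart by a suitable choice of the distances between them. Some such addition is necessary, as we show in Section 6. Ackerman and Ben-David [3] give a counterpart for dendrograms, again using outer-consistency and a richness requirement.

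These results have two limitations. First, they rely on outer-consistency, which a linkage-based function in the sense of [1] need not satisfy. Second, they concern deterministic functions. A deterministic function cannot split three equidistant points into two clusters without looking at their labels (see [9]). Random tie-breaking avoids this difficulty, and deliberately randomized merges are also used for statistical inference [13].

We remove both limitations. **A rich, isomorphism-invariant, randomized clustering function is linkage-based if and only if it is hierarchical, local and schedule-invariant.** Such a function minimizes a linkage function and breaks ties in proportion to a local weight. No form of consistency is assumed, and we never assume that distant data sets are kept apart. Our richness condition follows from extended richness for two data sets. Schedule-invariance only restricts the random choices, and it is automatic when the law of the next merge depends only on the data and the current clustering. We also give a characterization with no richness hypothesis, as a closure property.

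Our linkage functions take values in a linearly ordered set. They can be taken real-valued when the distances come from a countable set, but not in general. They may also depend on the order of earlier merges within the two clusters. That dependence disappears on inputs where the algorithm makes no random choice.

The idea of ordering pairs of clusters by the algorithm's own choices is from [2]. Our randomized locality is a form of Luce's choice axiom [10]. When every finite set of alternatives can be offered, Cerreia-Vioglio et al. [5] show that this axiom amounts to optimization followed by weighted tie-breaking. A clustering algorithm, however, compares only clusters that it has built itself, and its comparison of two merges might depend on the distances between them. Earlier proofs control these distances through outer-consistency. We instead arrange copies of the data in a cycle and use symmetry.

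## 2 Notation

Fix a nonempty set $D\subseteq(0,\infty)$ of admissible distances. A *data set* is a finite nonempty set $X$ with a symmetric function $d$ assigning a value in $D$ to any two distinct points. As in [1], the triangle inequality is not required. A *$k$-clustering* is a partition of $X$ into $k$ nonempty clusters.

A *randomized clustering function* $F$ assigns to every data set a joint distribution of $k$-clusterings $F(X,d,k)$, $1\le k\le |X|$. An outcome is a *run*. Throughout, $F$ is *isomorphism-invariant*: distance-preserving bijections preserve these distributions.

A *state* $\sigma$ on $X$ is a list of merges, each of two clusters, starting from the singletons. Its *clusters* are those present at the end, and a *pair* of $\sigma$ is a set of two of its clusters. If $Y$ is a union of clusters of $\sigma$, then $\sigma|Y$ is the state on $Y$ that keeps the merges inside $Y$, in order. When speaking of inclusion, disjointness or restriction, we identify a pair with the union of its two clusters.

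A state is *possible* if the run of $F$, read from $k=|X|$ downward, begins with it with positive probability. For possible $\sigma$, let $p_\sigma(P)$ be the conditional probability that the next step merges the pair $P$. We call $P$ *eligible* at $\sigma$ if $p_\sigma(P)>0$.

## 3 Defining linkage-based clustering

A linkage function should see the two clusters it evaluates, and should see neither the point labels nor the rest of the data.

**Definition 1 (type).** *A* type *is an isomorphism class of states with two clusters, where isomorphisms preserve the distances and the list of merges. The type of a pair $P$ of $\sigma$ is the class of $\sigma|P$.*

We keep the list of merges because standard methods use it. After a tie, the values of weighted average linkage (WPGMA) depend on how the tie was broken.

**Definition 2 (linkage-based).** *$F$ is* linkage-based *if there are a function $\ell$ from types to a linearly ordered set, and a function $w$ from types to $(0,\infty)$, such that at every possible state $\sigma$ with at least two clusters,*

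$$p_\sigma(P)=\begin{cases} w(P)\big/\sum_{Q\in M}w(Q) & \text{if } P\in M,\\ 0&\text{otherwise,}\end{cases}$$

*where $M$ is the set of pairs of $\sigma$ minimizing $\ell$. Both functions are evaluated on the type of a pair.*

Constant $w$ gives the usual linkage algorithms with uniform tie-breaking. Constant $\ell$ gives soft rules, such as merging $A$ and $B$ with probability proportional to $\exp(-\text{average distance between } A \text{ and } B)$.

## 4 Properties

### 4.1 Hierarchical clustering

**Definition 3 (hierarchical).** *$F$ is* hierarchical *if, with probability one, $F(X,d,k+1)$ refines $F(X,d,k)$ for all $k<|X|$. It has* full support *if, in addition, every state is possible.*

Each step of a hierarchical function merges exactly one pair.

### 4.2 Locality

**Definition 4 (local).** *$F$ is* local *if for every possible state $\sigma$ and every nonempty union $Y$ of its clusters, $\sigma|Y$ is possible and*

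$$p_\sigma(P)=p_{\sigma|Y}(P)\sum_{Q\subseteq Y}p_\sigma(Q)\qquad\text{for all pairs }P\subseteq Y.$$

In words, given that the next merge happens in $Y$, it is chosen as if the other points were absent. For deterministic hierarchical functions this is equivalent to the locality of [1].

### 4.3 Schedule-invariance

When the run is random, the same clusters can be built with their merges interleaved in different ways. We ask that the odds between two pairs be unaffected, as long as each pair was itself built in the same way.

**Definition 5 (schedule-invariant).** *$F$ is* schedule-invariant *if*

$$p_\sigma(P)\,p_{\sigma'}(Q)=p_\sigma(Q)\,p_{\sigma'}(P)$$

*whenever $\sigma,\sigma'$ are possible states on the same data set with the same clusters, $\sigma|P=\sigma'|P$ and $\sigma|Q=\sigma'|Q$.*

This holds trivially on a data set with a single possible run. It also holds if $F$ is *memoryless*, meaning that $p_\sigma$ depends only on the data set and the clusters of $\sigma$.

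### 4.4 Richness

**Definition 6 (rich).** *A* spacer *for disjoint data sets $U,V$ is a choice of the distances between them with the following property: at every possible state on $U\cup V$ whose clustering properly refines $\{U,V\}$, some pair inside $U$ or inside $V$ is eligible. $F$ is* rich *if any two disjoint data sets have a spacer.*

The distances in a spacer need not be large or equal to one another. For hierarchical $F$, any choice giving $F(U\cup V,d,2)=\{U,V\}$ with probability one is a spacer, so extended richness implies richness. Every function with full support is also rich.

### 4.5 Consistency

The next property is not a hypothesis of our theorems. We include it in order to determine what it contributes.

**Definition 7 (outer-consistent).** *$F$ is* outer-consistent *if every possible state remains possible when distances between its different clusters are increased.*

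## 5 Characterizing linkage-based clustering

Our main result is the following.

**Theorem 1.** *A rich randomized clustering function is linkage-based if and only if it is hierarchical, local and schedule-invariant.*

The conclusion specializes to the familiar one. Call $\ell$ *monotone* if its value on a possible two-cluster state does not decrease when distances between the two clusters are increased.

**Corollary 1.** *Let $F$ be rich, hierarchical, local and schedule-invariant, and let $\ell$ be a linkage function for it.*

*(a) If $D$ is countable, $\ell$ can be replaced by a function with positive real values.*

*(b) There is a function $\hat d(A,B)$, with values in the range of $\ell$ and depending only on the isomorphism class of $(A,B,d|_{A\cup B})$, such that on every data set with a single possible run, each step merges the unique minimizer of $\hat d$.*

*(c) $F$ is outer-consistent if and only if $\ell$ is monotone.*

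Richness cannot be deleted from Theorem 1. It can be avoided by passing to limits. Say that $F$ is a *limit* of a class of functions if, for every finite family of data sets and every $\varepsilon>0$, some member of the class matches all of $F$'s run probabilities on that family to within $\varepsilon$.

**Theorem 2.** *A randomized clustering function is linkage-based if and only if it is a limit of local, schedule-invariant functions with full support.*

### 5.1 Necessity, and a reduction to cycles

Let $F$ be linkage-based. It is clearly hierarchical. If $Y$ contains a minimizer of $\ell$ at $\sigma$, then the minimizers at $\sigma|Y$ are exactly the minimizers at $\sigma$ that lie in $Y$. By induction on the number of merges, restrictions of possible states are therefore possible. The identity in Definition 4 follows as well, since both sides vanish if $Y$ contains no minimizer.

If either side of the identity in Definition 5 is nonzero, then $\ell(P)=\ell(Q)$ and both pairs are minimizers at both states. The two sides are then equal. This proves necessity in Theorem 1, without using richness.

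For sufficiency, define a *link* to be a triple $(\sigma,P,Q)$, where $P,Q$ are pairs of a possible state $\sigma$ and $P$ is eligible. Its *label* is $p_\sigma(Q)/p_\sigma(P)$. A *cycle* is a sequence of links $(\sigma_i,P_i,Q_i)$, indexed modulo $m$, in which $Q_i$ and $P_{i+1}$ have the same type. The next lemma is a standard revealed-preference argument (compare [11, 7]).

**Lemma 1.** *A hierarchical $F$ is linkage-based if and only if the labels of every cycle have product $1$.*

*Proof.* Suppose $F$ is linkage-based. Then $\ell(P_i)\le\ell(Q_i)=\ell(P_{i+1})$ around a cycle, so equality holds throughout. The labels are $w(P_{i+1})/w(P_i)$, and their product is $1$.

Conversely, form a directed graph on types with an arc from the type of $P$ to the type of $Q$ for each link. Reachability partially orders the strongly connected components. Every partial order has a linear extension [12]. Fix one, and let $\ell$ map each type to its component.

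An arc within a component lies on a cycle, so its label is positive. Two directed paths within a component that have the same endpoints have the same product, because one return path closes both into cycles. Choose a base type in each component, and let $w$ be the product along a path from the base. An arc from $P$ to $Q$ within a component then has label $w(Q)/w(P)$.

Now let $P$ be eligible at $\sigma$, and let $Q$ be any pair of $\sigma$. Then $\ell(P)\le\ell(Q)$, with equality if $Q$ is eligible. If equality holds, then $p_\sigma(Q)/p_\sigma(P)=w(Q)/w(P)>0$. This is Definition 2. ∎

In Sections 5.2–5.4, $F$ is rich, hierarchical, local and schedule-invariant. We will realize any given cycle within one possible state, where the product of its labels telescopes.

### 5.2 Steering a run

We use three facts repeatedly. The first is immediate from locality, and the second follows from the first and Definition 6.

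- **(L)** If a union $Y$ of clusters of a possible state $\sigma$ contains an eligible pair, then $p_\sigma$ is a positive multiple of $p_{\sigma|Y}$ on the pairs in $Y$.
- **(R)** Let $U,V$ be unions of clusters of a possible state, joined by a spacer and having at least three clusters in total. If $U\cup V$ contains an eligible pair, then so does $U$ or $V$.
- **(G)** Suppose states on $U$ and $V$ agree on $U\cap V$, which is a union of clusters of each. Then they are restrictions of one state on $U\cup V$, not necessarily a possible one. Indeed, we can interleave the two lists, identifying their common merges.

A *plan* consists of a set $W$ covered by *parts* $Y_i$, and a possible state $\sigma_i$ on each part, such that all $\sigma_i$ are restrictions of one state $\rho$ on $W$ with at least two clusters. The distances must agree on overlaps. Distances lying in no part are supplied by a sequence of spacers. Each spacer joins two disjoint unions of clusters of $\rho$, which have at least three such clusters in total and whose internal distances have already been specified.

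A possible state $\tau$ on $W$ *follows* the plan if it uses only merges of $\rho$ and each $\tau|Y_i$ is an initial segment of $\sigma_i$. The state with no merges follows every plan. A part is *finished* if $\tau|Y_i=\sigma_i$, and *active* if it contains a pair eligible at $\tau$.

**Lemma 2.** *At a longest state $\tau$ following a plan, some part is active, and every active part is finished.*

*Proof.* Some pair is eligible at $\tau$. If it lies in no part, it crosses a spacer. Take the earliest spacer crossed by an eligible pair. By (R), one of its sides contains an eligible pair. That pair crosses no earlier spacer, so it lies in a part.

Suppose some active part is unfinished. In every such part, the next prescribed merge is eligible at $\tau$, by (L). Among these merges let $R$ be the earliest in $\rho$. It lies inside a cluster of $\rho$, so each part either contains it or is disjoint from it. A part containing $R$ is active and unfinished. Its next prescribed merge is no later than $R$ in $\rho$, and hence equals $R$. So $\tau$ followed by $R$ still follows the plan, a contradiction. ∎

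### 5.3 Comparing two copies of a pair

To close a cycle, we need two copies of a pair that are merged with equal probability. Disjoint copies do not always coexist, since the algorithm may merge the first before it finishes building the second. We therefore distinguish two situations.

Call a type *patient* if both its clusters are singletons, or if some possible state has a pair of that type and an eligible pair disjoint from it.

**Lemma 3.** *Let $\alpha$ be a possible two-cluster state of patient type on $Z$. Join two copies $Z_a,Z_b$ of $Z$ by any spacer.*

*(i) Some possible state on $Z_a\cup Z_b$ restricts to $\alpha$ on both copies. At every such state, the two copies of the pair of $\alpha$ have equal positive probability.*

*(ii) If a possible state on $Z_a\cup Z_b$ restricts to $\alpha$ on $Z_a$ and to an initial segment of $\alpha$ on $Z_b$, then $Z_b$ contains an eligible pair.*

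*Proof.* The spacer need not be symmetric in the two copies, so we write $a\to b$ for its direction. An *array* is a finite family of copies of $Z$, any two of which are joined by this spacer in one direction or the other.

Let $\alpha$ have $r$ merges. We consider possible states on arrays that restrict to an initial segment of $\alpha$ on each copy. The length of that segment is the *stage* of the copy, and the vector of stages is a *reachable position*. The *next merge* of a copy is the next merge of $\alpha$, or, at stage $r$, the merge of its two remaining clusters. A copy is *ready* if its next merge is eligible. By (R) and (L), some copy is always ready.

In the array $a\to b$, schedule-invariance shows that the probabilities of the two next merges are determined by the position, up to a common positive factor. Write $s\Rightarrow t$ if $(s,t)$ is reachable and $b$ is ready there. By (L), for copies $a\to b$ at stages $s,t$ in any array:

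- if $b$ is ready, then $s\Rightarrow t$;
- if $a$ is ready and $s\Rightarrow t$, then $b$ is ready.

Call a stage $u$ a *rest* if

1. $(u,\dots,u)$ is reachable in every array, and
2. $u\Rightarrow t$ whenever $t<u$ and $(u,t)$ is reachable.

*Two copies at the same rest have equally likely next merges.* Let $\lambda,\mu$ be their probabilities at $(u,u)$ in $a\to b$. Take the array $1\to2\to3\to1$ at position $(u,u,u)$, and let $q_1,q_2,q_3$ be the probabilities of its next merges. These are not all zero. By locality and schedule-invariance, $\mu q_j=\lambda q_{j+1}$ for $j$ modulo $3$. Summing gives $\lambda=\mu$. In particular $u\Rightarrow u$, and in any array the copies at stage $u$ are either all ready or all not ready.

It now suffices to show that $r$ is a rest. Stage $0$ is a rest. Let $u$ be the largest rest, and suppose $u<r$.

*Case 1: $v\Rightarrow u$ for some $v>u$.* Take the least such $v$. We show that $v$ is a rest, which is a contradiction.

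Given an array, add a copy $c$ with $a\to c$ for every old copy $a$, and start at position $(u,\dots,u)$. We keep $c$ at stage $u$. Whenever all old copies are at $u$ or $v$, the copy $c$ is ready, because some copy is ready and both $u\Rightarrow u$ and $v\Rightarrow u$. So every copy at $u$ is ready, and we may advance an old one, say $b$.

While $b$ is strictly between $u$ and $v$, the copy $c$ is not ready, by the minimality of $v$. Hence no copy at $u$ or $v$ is ready, and $b$ must be. We can thus advance the old copies to $v$ one after another. Deleting $c$ gives condition 1. Applied to the array $a\to b$, with $a$ advanced first, the same procedure shows that $v\Rightarrow t$ for $u\le t<v$.

Now let $t<u$, and let $\beta$ be a possible state of $a\to b$ at position $(v,t)$. Add a copy $c$ with $a\to c\to b$. Starting from singletons, repeat the following until $\beta$ is exhausted: if $c$ is ready and below stage $u$, advance $c$; otherwise make the next merge of $\beta$.

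The second kind of step is always eligible. Some copy is ready, and if that copy is $c$, then $c$ is at stage $u$, so $b$ is ready by condition 2 for $u$. Thus $a$ or $b$ is ready, and (L) applies to $Z_a\cup Z_b$.

When $a$ leaves stage $u$, the copy $c$ is already at $u$. Otherwise condition 2 would make $c$ ready, and $c$ would have been advanced instead. The procedure therefore ends with $a,b,c$ at stages $v,t,u$. There, if $a$ is ready then so is $c$, and if $c$ is ready then so is $b$. Hence $b$ is ready and $v\Rightarrow t$. This gives condition 2.

*Case 2: no $v>u$ satisfies $v\Rightarrow u$.* Starting from $(u,u)$ in $a\to b$, we can then advance $a$ all the way to $r$ while $b$ stays at $u$. Call the resulting state $\beta$.

Since $r>0$, patience and locality give a possible four-cluster state $\theta$ on a set $Z_a\cup V$, such that $\theta|Z_a=\alpha$ and the pair forming $V$ is eligible. Take $V$ disjoint from $Z_b$, and join these two sets by a spacer. By (G), the states $\beta$ and $\theta$ form a plan. Let $\tau$ be a longest state following it. By Lemma 2 some part is finished, so $a$ is at stage $r$ in $\tau$.

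Let $\tau_0$ be the initial segment of $\tau$ just before $a$ leaves stage $u$, and let $Q$ be the next merge of $b$ there. At $\tau_0$ both copies are at $u$ and $a$ is ready, so $Q$ is eligible. By the case assumption, $Q$ is not eligible at any longer initial segment of $\tau$.

It follows that $V$ contains no eligible pair at any such longer segment. At the first segment where it did, the restriction to $V\cup Z_b$ would still be $\tau_0|(V\cup Z_b)$, and (L) would make $Q$ eligible.

On the other hand, $Z_a\cup V$ is active at $\tau$. Indeed, some part is active. If it is $Z_a\cup Z_b$, then (R) gives an eligible pair inside one copy, and this copy is $Z_a$ because $Q$ is not eligible. By Lemma 2, $\tau|(Z_a\cup V)=\theta$. By (L), the pair forming $V$ is eligible at $\tau$, a contradiction. ∎

In the second situation the two copies share a cluster.

**Lemma 4.** *Let $\sigma$ be a possible state with clusters $K,B,C$, whose last merge creates $K$ and at which $\{K,B\}$ is eligible. Let $G=B\cup C$. Add a copy $G'=B'\cup C'$ of $G$ with the same distances to $K$, and join $G$ to $G'$ by any spacer. Then some possible state on $K\cup G\cup G'$ restricts to $\sigma$ on both $K\cup G$ and $K\cup G'$. At every such state, $\{K,B\}$ and $\{K,B'\}$ have equal positive probability.*

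*Proof.* Attach three copies of $G$ to $K$, joined by the given spacer in the pattern $G_1\to G_2\to G_3\to G_1$. Prescribe $\sigma$ on each $K\cup G_j$. By (G) this is a plan.

At a longest state following it, some part is active and finished, so $K$ has been created. This is the last merge of every part, so all three parts are finished. Deleting $G_3$ proves existence. Let $q_j$ be the probability of $\{K,B_j\}$ in the three-copy state. By (L), some $q_j$ is positive.

Take any state as in the statement, and let $\lambda,\mu$ be the probabilities of $\{K,B\}$ and $\{K,B'\}$. By (R), there is an eligible pair in $K\cup G$ or in $K\cup G'$, so $\lambda+\mu>0$ by (L). Locality and schedule-invariance give $\mu q_j=\lambda q_{j+1}$ for $j$ modulo $3$. Summing gives $\lambda=\mu$. ∎

### 5.4 Closing a cycle

*Proof of sufficiency in Theorem 1.* Let $(\sigma_i,P_i,Q_i)$, $1\le i\le m$, be a cycle. By Lemma 1, we must show that its labels have product $1$. Discard the links with $P_i=Q_i$, which have label $1$; we may assume some link remains. By (L), we may restrict each $\sigma_i$ to $P_i\cup Q_i$ without changing its label.

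To *chain* a sequence of links, take disjoint copies of them and identify the second pair of each with the first pair of the next, through an isomorphism of the restricted states. The $i$th link then occupies a set $Y_i=P_i\cup P_{i+1}$, which meets the union of the earlier sets exactly in $P_i$. By (G), all the states of the chain are restrictions of one state.

*Case 1: some type in the cycle is patient.* Rotate the cycle so that $P_1$ has a patient type. Lemma 3(i) gives a link with label $1$ between two disjoint pairs of this type. Place one copy of this link before the $m$ links and one after them, and chain the resulting sequence. We obtain parts $Y_0,\dots,Y_{m+1}$ and pairs $P_0,\dots,P_{m+2}$. The pairs $P_0$ and $P_{m+2}$ have the same patient type, and each is disjoint from all the other $P_i$.

We supply the missing distances as follows. Put $O_i=(Y_0\cup\dots\cup Y_{i-1})\setminus P_i$. For $i=1,\dots,m$ in turn, join $O_i$ to $Y_i\setminus P_i$ by a spacer. Since $O_i\supseteq P_0$, at least three clusters are involved. Finally, join $P_0$ to $P_{m+2}$ by one spacer, and $O_{m+1}\setminus P_0$ to $P_{m+2}$ by another. This is a plan. Let $\tau$ be a longest state following it.

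If $Y_i$ is active, then it is finished, so $P_i$ is eligible at $\tau$ by (L). For $i\ge1$ this makes $Y_{i-1}$ active. Since some part is active, $Y_0$ is active and $P_0$ is eligible. Lemma 3(ii) and (L), applied to $P_0\cup P_{m+2}$, now show that $Y_{m+1}$ is active. Hence all parts are active and finished.

By (L), the label of the $i$th link is $p_\tau(P_{i+1})/p_\tau(P_i)$. The product of the labels is $p_\tau(P_{m+2})/p_\tau(P_0)$, which is $1$ by Lemma 3(i) and (L).

*Case 2: no type in the cycle is patient.* Then every $\sigma_i$ has a last merge. Let $K_i$ be the cluster it creates. If $K_i$ were not a cluster of $P_i$, the state just before this merge would show that the type of $P_i$ is patient. The same holds for $Q_i$. So $K_i$ is the common cluster of $P_i$ and $Q_i$. An isomorphism from $\sigma_i|Q_i$ to $\sigma_{i+1}|P_{i+1}$ preserves the last merge, and therefore maps $K_i$ onto $K_{i+1}$.

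Fix such isomorphisms. Their composition around the cycle permutes $K_1$. Choose a multiple $N\ge3$ of $m$ for which $N/m$ rounds give the identity permutation. Chain $N+1$ consecutive links, going around the cycle repeatedly. The parts have the form

$$Y_i=K\cup B_i\cup B_{i+1}\quad(1\le i\le N+1),\qquad\text{with } P_i=\{K,B_i\}.$$

By the choice of $N$, the last link is a copy of the first through an isomorphism fixing $K$ pointwise.

Join $B_1\cup B_2$ to $B_{N+1}\cup B_{N+2}$ by a spacer. Then, for $j=3,\dots,N$ in turn, use a spacer to join $B_j$ to the union of the previously treated $B_i$ with $i\ne j\pm1$. This union always contains $B_1$ and $B_{N+2}$, so we have a plan. Let $\tau$ be a longest state following it.

Some part is finished, so $K$ has been created, and therefore all parts are finished. As in Case 1, activity passes from $Y_i$ to $Y_{i-1}$, so $P_1$ is eligible. Lemma 4 and (L), applied to $Y_1\cup Y_{N+1}$, give $p_\tau(P_{N+1})=p_\tau(P_1)>0$. Hence all parts are active, and the first $N$ labels have product $p_\tau(P_{N+1})/p_\tau(P_1)=1$. This is the $(N/m)$th power of the nonnegative product around the original cycle, so that product is $1$. ∎

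### 5.5 The remaining proofs

*Proof of Corollary 1.* (a) There are countably many types, and every countable linear order embeds in the positive rationals.

(b) If exactly one possible state on $A\cup B$ has clusters $A,B$, let $\hat d(A,B)$ be its $\ell$-value. Otherwise use a fixed default value. Suppose $X$ has a single possible run, and let $P$ be a pair of a state $\sigma$ of this run. By locality, every merge of $\sigma|P$ has conditional probability one in the run on $P$. So $\hat d(P)=\ell(P)$. The minimizer is unique, since every minimizer is eligible.

(c) Suppose $\ell$ is monotone, and increase distances between the clusters of a possible state. At each step of that state, the merged pair keeps its type. Every other pair either keeps its type or has only its between-cluster distances increased. The merged pair thus remains a minimizer, and the state remains possible.

Conversely, let $\alpha$ be a possible two-cluster state. There is a link $(\sigma,P,Q)$ with distinct pairs, both of the type of $\alpha$. For a patient type this is Lemma 3(i). Otherwise, join the data set of $\alpha$ to one new point by a spacer. By (R) and (L), the merges of $\alpha$ can be made in order, and its pair is then eligible, so Lemma 4 applies.

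Merge $P$, and then increase distances between the two clusters of $Q$. These distances run between different clusters of the resulting state. If $F$ is outer-consistent, that state remains possible, so $P$ is still eligible at $\sigma$. The new value of $\ell(Q)$ is therefore at least $\ell(P)=\ell(\alpha)$. ∎

*Proof of Theorem 2.* Let $F$ be linkage-based, and fix finitely many data sets. Finitely many types occur in their possible states. Number the $\ell$-values of these types $0,1,2,\dots$ in increasing order. Give a type with number $j$ the weight $w\delta^j$, and give all other types weight $1$.

For $\delta>0$, let $F_\delta$ merge pairs in proportion to these weights. It has full support, and it is local and schedule-invariant by Section 5.1. As $\delta\to0$, its merge probabilities converge to those of $F$ at every state possible for $F$ on the given data sets. Hence the run probabilities converge. (A similar vanishing-noise limit appears in [5].)

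Conversely, let $F$ be such a limit. Then $F$ is hierarchical. A cycle for $F$ is also a cycle for each approximating function. That function is rich, so by Theorem 1 and Lemma 1 its labels have product $1$. The cycle involves finitely many data sets, and its labels are ratios of probabilities whose denominators are positive under $F$. The product is therefore $1$ for $F$ too, and Lemma 1 applies. ∎

## 6 Taxonomy of clustering

We now use the properties to separate some hierarchical functions, and show that the qualifications in our results are needed. Here $D=(0,\infty)$, and remaining ties are broken uniformly.

**The color rule.** Give a two-point cluster of diameter $\delta\le4$ the color $\lceil\delta\rceil$ modulo $4$. Colors $i$ and $i+2$ are *opposite*. Divide the pairs into four classes:

1. two singletons at distance at most $4$;
2. two clusters of opposite colors;
3. a colored cluster and a singleton;
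4. all other pairs.

The candidates are the pairs in the first nonempty class. If this is class 3, then either one color is present, or two consecutive colors $i,i+1$ are. In the latter case keep only the candidates of color $i$. Merge a candidate with the smallest single-linkage distance.

**Proposition 1.** *The color rule is hierarchical, local, memoryless and outer-consistent, but it is not linkage-based.*

*Proof.* It is clearly hierarchical and memoryless. If a union of clusters contains a candidate, then restricting to it changes neither the first nonempty class nor the color kept. This gives locality. Increasing distances between the clusters of a state changes no colors at earlier steps and does not affect the merged pairs. Other pairs can only become more distant, or move from class 1 to class 4. This gives outer-consistency.

For $j=1,\dots,4$, let $A_j$ consist of two points at distance $j$. Consider $A_i\cup A_{i+1}\cup\{z\}$, with indices modulo $4$ and all other distances equal to $5$. The rule forms $A_i$ and $A_{i+1}$, and then merges $A_i$ with $z$. A linkage function would satisfy $\ell(A_i,\{z\})<\ell(A_{i+1},\{z\})$ for all four $i$, which is impossible. ∎

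These four runs have no ties. The proof also works if ties elsewhere are broken by a fixed order on labeled pairs. So Theorem 1 of [1] does not hold as stated, without a hypothesis such as the one added in [2].

**A weaker richness condition is not enough.** It does not suffice that $F(U\cup V,d,2)=\{U,V\}$ have positive probability. Call a two-point cluster of diameter $5$ *white*, and use three classes: opposite colors; a colored cluster with a white one, filtered by color as above; and all other pairs. Choose uniformly from the first nonempty class. As before, this rule is local and memoryless.

Every pair is eligible unless two two-point clusters coexist. So $\{U,V\}$ can always be reached by building the larger set point by point, and then the smaller. Yet replacing $z$ above by a white cluster, formed last, gives the same four contradictory inequalities.

**Oldest-first.** Run single linkage, and break ties in favor of the pairs that have existed longest. Restriction preserves the order in which pairs appear, so this rule is local. It is outer-consistent, and a large constant distance is a spacer. Take two sets of two points, each of diameter $1$, at distance $3$ from each other and at distance $2$ from a fifth point. The two sets can form in either order, and the fifth point joins the older one. So the rule is not schedule-invariant.

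**The parity rule.** Run single linkage if $|X|$ is even and complete linkage if $|X|$ is odd. This rule is rich, memoryless and outer-consistent. It is not local, as one sees by adding a remote point to a data set on which the two methods differ.

**Real values are not always available.** Let $\ell(A,B)$ consist of the smallest and the largest distance between $A$ and $B$, ordered lexicographically. The resulting function is rich and linkage-based. For $t\in(2,3)$ and $s\in\{4,5\}$, let $\alpha_{t,s}$ have clusters $\{a,b\},\{c\}$, with $d(a,b)=1$, $d(a,c)=t$ and $d(b,c)=s$. Placing two such triples at distance $10$ shows that every linkage function $\ell'$ for this algorithm satisfies

$$\ell'(\alpha_{t,4})<\ell'(\alpha_{t,5})<\ell'(\alpha_{t',4})\qquad\text{for } t<t'.$$

Real values would give uncountably many disjoint open intervals. This is Debreu's lexicographic obstruction [6].

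The table collects the classification. *Soft average linkage* is the exponential rule of Section 3, which has full support. *Farthest-first* maximizes the average distance; a small constant distance is a spacer for it, and it fails outer-consistency by Corollary 1(c).

| Clustering function | Rich | Local | Schedule-invariant | Outer-consistent | Linkage-based |
|---|---|---|---|---|---|
| Single, average, complete linkage | ✓ | ✓ | ✓ | ✓ | ✓ |
| Soft average linkage | ✓ | ✓ | ✓ | ✓ | ✓ |
| Farthest-first | ✓ | ✓ | ✓ | ✗ | ✓ |
| Color rule | ✗ | ✓ | ✓ | ✓ | ✗ |
| Parity rule | ✓ | ✗ | ✓ | ✓ | ✗ |
| Oldest-first | ✓ | ✓ | ✗ | ✓ | ✗ |
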